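\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Exact distributed controls for spectral approximations of the wave equation: cost and convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exact controls of minimal norm for polynomial spectral semi-discretizations of the wave equation, with smooth variable coefficients and a control distributed in an open set $\omega$. The schemes contain no viscosity, penalization or artificial control. We assume that the continuous equation is controllable and that $\omega$ satisfies a geometric condition that does not depend on the coefficients. This condition is void for a suitable Galerkin method in a cube. It is explicit for Legendre collocation in a cube, with the control term integrated exactly, and for a Galerkin method in a smooth domain.

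We prove that, in any time larger than the continuous one, the cost of the controls in degree $N$ is $O(\exp(N^\varepsilon))$ for every $\varepsilon>0$. It is at most polynomial when the coefficients and the function defining the domain are analytic. For all finite energy data the discrete controls converge to the continuous one, provided that the initial data are filtered. In the analytic case, under an elliptic regularity hypothesis that always holds in smooth domains, smooth compatible data need no filter and the error decays faster than any power of $1/N$. Two examples show that the geometric condition cannot be dropped in general and that the cost need not be bounded.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge1$, be either the cube $(-1,1)^d$ or a bounded domain with smooth boundary, and let $\omega$ be a nonempty, relatively open subset of $K=\overline\Omega$. We consider the wave equation with a control $f$ distributed in $\omega$:
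\begin{equation}\label{wave}
\begin{cases}
\rho u_{tt}-\dv(\sigma\nabla u)=\rho\,\eta(t)\,1_\omega f&\text{in }(0,T)\times\Omega,\\
u=0&\text{on }(0,T)\times\partial\Omega,\\
(u,u_t)(0)=U=(u^0,u^1)\in H^1_0(\Omega)\times L^2(\Omega).
\end{cases}
\end{equation}
The density $\rho>0$ and the symmetric positive definite matrix $\sigma$ are of class $C^\infty$ on $K$. The weight $\eta(t)=\exp(-1/(t(T-t)))$, extended by zero outside $(0,T)$, switches the control on and off smoothly. We say that $f$ is a control for $U$ if
\begin{equation}\label{null}
u(T)=u_t(T)=0 .
\end{equation}
Throughout the paper we make the following hypothesis.
\begin{itemize}
\item[(O)] There are $T_0\in(0,T)$ and $C>0$ such that all finite energy solutions $\phi$ of \eqref{wave} with $f=0$ satisfy
\[
\|(\phi,\phi_t)(0)\|_{H^1_0\times L^2}\le C\|\phi_t\|_{L^2((0,T_0)\times\omega)} .
\]
\end{itemize}
By the Hilbert Uniqueness Method (HUM) \cite{Lions}, this means that the equation without the weight is controllable in time $T_0$. In a smooth domain it follows from the geometric control condition, if the rays have no contact of infinite order with the boundary \cite{BLR}. Under (O), each $U$ has a unique control of minimal norm in $Y=L^2((0,T)\times\omega,\rho\,dx\,dt)$. This is the control that we want to approximate.

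The most direct procedure is to discretize \eqref{wave} in space and to take the exact control of minimal norm of the discrete system. It has been known since \cite{GLL} that this fails for the usual finite difference and finite element schemes. Spurious high frequency waves do not reach the control region, and the cost of controlling them can grow faster than any power of the inverse mesh size, even for schemes of high order \cite{Micu,LW}.

The known remedies change either the objective or the scheme (see the monograph \cite{EZbook}). One may control only a projection of the discrete solution \cite{InfZ,IgZ,Erv}, or use schemes adapted to a particular geometry \cite{CM,EMZ}. One may also take the eigenfunctions as a basis when they are available \cite{LN}. Under the geometric control condition, error estimates are known for stabilized finite element formulations \cite{BFO,BFMO}. The results closest to ours are those of Micu \cite{Micu} and of Lissy and Roven\c{t}a \cite{LR}, who filter only the initial data and drive the whole discrete state to rest. They treat boundary controls for finite differences in one dimension, and rely on explicit biorthogonal families.

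Polynomial spectral methods have spurious waves too. Boulmezaoud and Urquiza \cite{BU} showed that the normal derivative does not observe the Legendre--Galerkin scheme uniformly, and Gagnon and Urquiza \cite{GU} tested several remedies numerically. Boumimez and Castro \cite{BC} proved the convergence of boundary controls for Legendre collocation in an interval and in a square (see \cite{BC2} for observability in elasticity). They regard a discrete solution as a solution of the continuous equation with a residual, and they add artificial controls that observe this residual. Their result is for constant coefficients, needs at least twice the continuous time and gives no rate. They expect the approach to extend to other controllable equations, and their experiments suggest spectral accuracy.

We prove that, for distributed controls, controllability does pass from the continuous equation to the discrete one, with no artificial controls and no loss in the time. Besides (O) we need a geometric condition on $\omega$ that depends only on the domain and on the polynomial space. For one of our schemes in the cube it is void. Under these hypotheses the results are the following.
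\begin{enumerate}
\item The cost of controlling the whole discrete state is $O(\exp(N^\varepsilon))$ for all $\varepsilon>0$, where $N$ is the degree. It is at most polynomial when the coefficients and the function defining $\Omega$ are analytic.
\item If the initial data are filtered, the discrete exact controls converge for all data of finite energy.
\item In the analytic case, the controls of smooth compatible data converge faster than any power of $1/N$, with no filter at all. In the cube this requires an elliptic regularity hypothesis, which holds for instance for the Laplacian.
\end{enumerate}
As far as we know, these are the first results of this kind for general variable coefficients in several dimensions.

The proof starts from the error equation used in \cite{BC}. The new point is that the residual is already seen from $\omega$, because \emph{a polynomial that is small on $\omega$ is close, on all of $K$, to a polynomial of lower degree}. If a discrete solution is small on $\omega$, its residual is therefore almost a polynomial of degree $N$. It then provides a test function for the scheme, and this forces it to be small. Such a discrete solution almost solves the wave equation, and (O) applies to it. No description of the spurious waves is needed.

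We discretize only in space, the exponent in the polynomial bound is not explicit, and we report no computations. The argument needs an open control region. It gives boundary controls by restriction (Remark \ref{rem:states}), but it does not treat the discrete boundary controls of minimal norm.

Section \ref{sec:cube} contains the statements and proofs for the cube, and Section \ref{sec:smooth} extends them to smooth domains. Section \ref{sec:ex} gives two examples on the sharpness of the results. The estimates on the low frequencies are proved in the Appendix.

\section{The wave equation in a cube}\label{sec:cube}

In this section $\Omega=(-1,1)^d$. With the exception of Proposition \ref{key}, the proofs are written so that they also apply in Section \ref{sec:smooth}.

\subsection{Approximation by spectral methods}

We set
\[
(u,v)=\int_\Omega\rho uv\,dx,\qquad a(u,v)=\int_\Omega\sigma\nabla u\cdot\nabla v\,dx .
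\]
Let $A=-\rho^{-1}\dv(\sigma\nabla\,\cdot)$ be the associated Dirichlet operator, and let $|u|_s^2=(A^{s/2}u,A^{s/2}u)$. The space $\HH^s=D(A^{(s+1)/2})\times D(A^{s/2})$ has the norm $\|U\|_s^2=|u^0|_{s+1}^2+|u^1|_s^2$. For $s=0$ we write $\HH$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The supremum norm on a compact set $F$ is $\|\cdot\|_F$, and $\mathbb P_n$ denotes the polynomials of total degree at most $n$.

The positive constants $C,c$ do not depend on $N$ and may change from line to line. We take $N\ge2$, so that a factor $CN^C$ can be written $N^C$. The symbol $O(N^{-\infty})$ means $O(N^{-k})$ for all $k$.

Let $b(x)=\prod_j(1-x_j^2)$. The discrete spaces are
\[
X_N=\{bp:\ p\in\PP_N\},\qquad \HH_N=X_N\times X_N\subset\HH ,
\]
where $\PP_N$ is a space of polynomials. We consider two choices of $\PP_N$ and of the discrete forms $(\cdot,\cdot)_N$ and $a_N$.

\emph{Collocation.} Here $\PP_N$ consists of the polynomials of degree at most $N$ in each variable. The integrals in $(\cdot,\cdot)$ and $a$ are replaced by the Legendre--Gauss--Lobatto rule with $N+3$ nodes in each variable. When $\rho=1$ and $\sigma$ is the identity, the homogeneous scheme is that of \cite{BC} in degree $N+2$. The rule has positive weights and is exact up to degree $2N+3$ in each variable. On the polynomials of degree $N+2$ in each variable it defines a norm uniformly equivalent to the $L^2$ norm (see \cite{CHQZ}).

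\emph{Galerkin method with irrational degree.} Fix $\alpha\in(0,\infty)^d$ with components linearly independent over $\mathbb Q$, for instance $\alpha=(1,\sqrt2)$ if $d=2$. Then $\PP_N$ is spanned by the monomials $x^k$ with $\alpha\cdot k\le N$, and the integrals are exact.

In both cases $(\cdot,\cdot)_N$ and $a_N$ are uniformly equivalent on $X_N$ to $(\cdot,\cdot)$ and $a$. They define a scalar product $\langle\cdot,\cdot\rangle_N$ on $\HH_N$, uniformly equivalent to $\langle\cdot,\cdot\rangle$. Moreover,
\begin{equation}\label{algebra}
\PP_m\PP_n\subset\PP_{m+n},\qquad \partial_j\PP_n\subset\PP_n,\qquad \mathbb P_{\lfloor cn\rfloor}\subset\PP_n\subset\mathbb P_{\lfloor Cn\rfloor}.
\end{equation}

The discrete control problem is the following. Given $U^N\in\HH_N$, find $f^N\in Y$ such that the solution $u^N(t)\in X_N$ of
\begin{equation}\label{disc}
\begin{cases}
\displaystyle (u^N_{tt},v)_N+a_N(u^N,v)=\eta(t)\int_\omega\rho f^Nv\,dx&\text{for all }v\in X_N,\\
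(u^N,u^N_t)(0)=U^N
\end{cases}
\end{equation}
satisfies \eqref{null}. The control space is the same as in the continuous problem, and the right hand side is integrated exactly in both schemes. From now on $f$ and $f^N$ denote the controls of minimal norm for \eqref{wave} and \eqref{disc}.

The geometric condition is the following.
\begin{itemize}
\item[(G)] For collocation, $\omega$ meets every segment of length $2$ that is contained in $K$ and parallel to a coordinate axis. For the Galerkin method with irrational degree, nothing is required.
\end{itemize}
For the rates of convergence we also need elliptic regularity.
\begin{itemize}
\item[(E)] $D(A^{k/2})$ is continuously embedded in $H^k(\Omega)$ for all $k\in\mathbb N$.
\end{itemize}
We speak of the \emph{analytic case} when $\rho$, $\sigma$ and $b$ are real analytic in a neighborhood of $K$.

Finally, define $A_N$ on $X_N$ by $(A_Nw,v)_N=a_N(w,v)$. Let $P_\mu$ and $Q_\mu$ be the spectral projections of $\sqrt A$ and $\sqrt{A_N}$ on $[0,\mu]$; on pairs they act componentwise. Let $J:\HH\to\HH_N$ be given by $\langle JU,\Psi\rangle_N=\langle U,\Psi\rangle$ for all $\Psi\in\HH_N$. The operators $P_\mu$, $Q_\mu$ and $J$ are uniformly bounded.

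Our main results for the cube are the following.

\begin{theorem}\label{th:cost}
Assume {\rm(O)} and {\rm(G)}. Then every $U^N\in\HH_N$ has a control, and for every $\varepsilon>0$ there is $C_\varepsilon$ such that
\[
\|f^N\|_Y\le C_\varepsilon\exp(N^\varepsilon)\,\|U^N\| .
\]
In the analytic case there are $C,\kappa>0$ such that $\|f^N\|_Y\le CN^\kappa\|U^N\|$.
\end{theorem}

\begin{theorem}\label{th:conv}
Assume {\rm(O)} and {\rm(G)}. Let $0<r<r_*$, where $r_*=1$ if {\rm(E)} holds and $r_*=1/8$ otherwise. Given $U\in\HH$, take $U^N=Q_{N^r}JU$. Then $\|f^N\|_Y\le C\|U\|$ and, as $N\to\infty$,
\[
U^N\to U\ \text{ in }\HH,\qquad f^N\to f\ \text{ in }Y .
\]
If {\rm(E)} holds and $U\in\HH^s$ with $s\ge0$, then
\[
\|U^N-U\|+\|f^N-f\|_Y\le C_{r,s}N^{-rs}\|U\|_s .
\]
\end{theorem}

\begin{theorem}\label{th:plain}
Assume {\rm(O)}, {\rm(G)} and {\rm(E)}, in the analytic case. Let $0<r<1$ and $s\ge0$. For all $U\in\HH^s$ and all $U^N\in\HH_N$,
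\[
\|f^N-f\|_Y\le C_{r,s}N^\kappa\big(\|U^N-U\|+N^{-rs}\|U\|_s\big).
\]
In particular, if $U\in\bigcap_s\HH^s$ and $U^N$ is the orthogonal projection of $U$ on $\HH_N$, then $\|f^N-f\|_Y=O(N^{-\infty})$.
\end{theorem}

\begin{remark}
When $d=1$, both (G) and (E) always hold. For the Laplacian in any dimension, the segments in (G) are billiard trajectories, so that (G) is part of the geometric control condition. Hypothesis (E) holds if $\sigma$ is diagonal and the even reflections of $\rho$ and $\sigma$ across the faces are smooth. Indeed, odd reflection of the unknown reduces it to elliptic regularity on a torus.
\end{remark}

\subsection{Existence and cost of discrete controls: proof of Theorem \ref{th:cost}}

We first reduce the theorem to an observability inequality. Then we prove the property of polynomials announced in the introduction, and use it to estimate the residual.

Let $S(t)$ and $S_N(t)$ be the groups of the homogeneous equations \eqref{wave} and \eqref{disc}. They are unitary for $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_N$ respectively. Writing $S(t)\Phi=(\phi,\phi_t)$ and $S_N(t)\Psi=(\psi,\psi_t)$, we define
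\[
\OO\Phi=\eta\,\phi_t|_{(0,T)\times\omega},\qquad \OO_N\Psi=\eta\,\psi_t|_{(0,T)\times\omega}.
\]
These operators take values in $Y$ and are uniformly bounded.

\begin{lemma}\label{lem:var}
Every $U^N\in\HH_N$ has a control. The one of minimal norm is the only element $f^N$ of the range of $\OO_N$ such that
\begin{equation}\label{varN}
(f^N,\OO_N\Psi)_Y+\langle U^N,\Psi\rangle_N=0\qquad\text{for all }\Psi\in\HH_N .
\end{equation}
Its norm is
\begin{equation}\label{dual}
\|f^N\|_Y=\sup_{\Psi\ne0}\frac{|\langle U^N,\Psi\rangle_N|}{\|\OO_N\Psi\|_Y}.
\end{equation}
\end{lemma}

\begin{proof}
Taking $v=\psi_t$ in \eqref{disc} gives
\[
\frac{d}{dt}\langle(u^N,u^N_t),(\psi,\psi_t)\rangle_N=\eta\int_\omega\rho f^N\psi_t\,dx .
\]
Hence the controls are exactly the solutions of \eqref{varN} in $Y$. If $\OO_N\Psi=0$, then $\psi_t$ vanishes identically, since a polynomial that vanishes on an open set is zero. Then $A_N\psi=0$ and $\Psi=0$. Thus $\OO_N$ is injective, and the Riesz theorem in its range gives the result.
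\end{proof}

In the same way, the operator $G=\OO^*\OO$ is invertible by (O), and
\begin{equation}\label{var}
f=\OO\hat\Phi,\qquad \hat\Phi=-G^{-1}U,\qquad (f,\OO\Phi)_Y+\langle U,\Phi\rangle=0\quad\text{for all }\Phi\in\HH .
\end{equation}

We need some rough inverse inequalities.

\begin{lemma}\label{lem:inv}
Let $F\subset\omega$ be compact. For all $q\in\PP_N$,
\[
\|q\|_{C^2(K)}\le N^C\|bq\|_{L^2(\Omega)},\qquad \|q\|_F\le N^C\|bq\|_{L^2(\omega)} .
\]
In particular, the eigenvalues of $A_N$ lie in $[c,N^C]$.
\end{lemma}

\begin{proof}
Each $x\in K$ belongs to a closed parallelepiped $\Pi_x\subset K$ congruent to a fixed one. We choose the latter so small that $\Pi_x\subset\omega$ when $x\in F$. Markov's inequality in the directions of the edges gives $\|\nabla q\|_{\Pi_x}\le CN^2\|q\|_{\Pi_x}$. Therefore $|q|\ge\frac12\|q\|_{\Pi_x}$ on a ball of radius $cN^{-2}$ contained in $\Pi_x$. On the concentric ball of half that radius we have $b\ge cN^{-2d}$. It follows that $\|q\|_{\Pi_x}\le N^C\|bq\|_{L^2(\Pi_x)}$. This and Markov's inequality give both estimates, and the first one bounds the eigenvalues from above. The lower bound is Poincar\'e's inequality.
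\end{proof}

The next proposition is the main tool, and the only place where (G) is used.

\begin{proposition}\label{key}
Assume {\rm(G)}. There are a compact set $F\subset\omega$ and constants $\theta\in(0,1)$ and $C$ with the following property. If $p\in\PP_N$ satisfies
\begin{equation}\label{small}
\|p\|_K\le1,\qquad \|p\|_F\le\delta,\qquad 0<\delta\le1,
\end{equation}
then for every integer $0\le m\le N$ there is $\tilde p\in\PP_{N-m}$ such that
\begin{equation}\label{lower}
\|p-\tilde p\|_K\le N^Ce^{Cm}\delta^\theta .
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal A$ be the canonical basis of $\R^d$ for collocation, and $\mathcal A=\{\alpha\}$ for the Galerkin method. In both cases $\PP_N$ is spanned by the $x^k$ such that $\beta\cdot k\le N$ for all $\beta\in\mathcal A$. For $y\in\mathbb T^d=(\R/2\pi\mathbb Z)^d$ we write $\cos y=(\cos y_1,\dots,\cos y_d)$.

Every curve $s\mapsto\cos(y+s\beta)$, with $y\in\mathbb T^d$ and $\beta\in\mathcal A$, meets $\omega$. For collocation this is (G). For the Galerkin method the curve is dense in $K$, by Kronecker's theorem. Since $\omega$ is open and $\mathbb T^d$ is compact, there are a compact set $F\subset\omega$ and finitely many intervals of positive length such that each curve stays in $F$ during one of these intervals.

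Let $p$ satisfy \eqref{small} and write $p(\cos y)=\sum_{k\in\mathbb Z^d}c_ke^{ik\cdot y}$. If $c_k\neq0$, then $\beta\cdot k\le N$ for all $\beta\in\mathcal A$. Hence, for fixed $y$ and $\beta$, the entire function
\[
h(s)=e^{-iNs}p(\cos(y+s\beta))=\sum_kc_ke^{ik\cdot y}e^{is(\beta\cdot k-N)}
\]
is bounded in the lower half-plane. On the real axis $|h|\le1$, and $|h|\le\delta$ on one of our intervals. By the Poisson inequality, that is, by the two-constants theorem,
\[
\log|h(-i)|\le\frac1\pi\int_\R\frac{\log|h(s)|}{1+s^2}\,ds\le\theta\log\delta ,
\]
where $\theta\in(0,1)$ depends only on the intervals. Now $h(-i)=\sum_kc_ke^{\beta\cdot k-N}e^{ik\cdot y}$, and the bound holds for all $y$. Taking Fourier coefficients in $y$, we obtain
\[
|c_k|\le e^{N-\beta\cdot k}\delta^\theta\qquad\text{for all }k\in\mathbb Z^d,\ \beta\in\mathcal A .
\]
For $k\in\mathbb N^d$, the coefficient of $T_{k_1}(x_1)\cdots T_{k_d}(x_d)$ in the Chebyshev expansion of $p$ has modulus at most $2^d|c_k|$. We define $\tilde p$ by removing the terms such that $\beta\cdot k>N-m$ for some $\beta\in\mathcal A$. There are at most $CN^d$ such terms, and each is bounded on $K$ by $2^de^m\delta^\theta$.
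\end{proof}

Let $e_\ell$ be the largest of the distances in $C^2(K)$ from $\rho$, $b$ and the entries of $\sigma$ to $\PP_\ell$. The theorems of Jackson and of Bernstein and Walsh (see \cite{Lev} for the latter), together with Markov's inequality, give
\begin{equation}\label{jackson}
e_\ell=O(\ell^{-\infty}),\qquad\text{and}\qquad e_\ell\le Ce^{-c\ell}\ \text{ in the analytic case.}
\end{equation}

\begin{lemma}\label{lem:res}
Assume {\rm(G)} and let $0<\delta\le1$. Let $v_0,v_2\in X_N$ satisfy $\|v_j\|_{L^2(\Omega)}\le1$ and $\|v_j\|_{L^2(\omega)}\le\delta$ for $j=0,2$, and
\begin{equation}\label{stat}
(v_2,v)_N+a_N(v_0,v)=0\qquad\text{for all }v\in X_N .
\end{equation}
Then, for every integer $1\le\ell\le N/2$ and with $C$ independent of $\ell$ and $\delta$,
\[
\|\rho v_2-\dv(\sigma\nabla v_0)\|_K\le N^C\big(e^{C\ell}\delta^\theta+e_\ell\big).
\]
\end{lemma}

\begin{proof}
Write $v_j=bp_j$. By Lemma \ref{lem:inv}, $\|p_j\|_{C^2(K)}\le N^C$ and $\|p_j\|_F\le N^C\delta$. We apply Proposition \ref{key} to $N^{-C}p_j$ with $m=2\ell$, and then Lemma \ref{lem:inv} to the difference. This gives $\tilde p_j\in\PP_{N-2\ell}$ with
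\[
\|p_j-\tilde p_j\|_{C^2(K)}\le N^Ce^{C\ell}\delta^\theta .
\]
Set $D=e^{C\ell}\delta^\theta+e_\ell$, with this value of $C$. Let $\tilde\rho$, $\tilde\sigma$, $\tilde b$ be best approximations from $\PP_\ell$ of $\rho$, $\sigma$, $b$ in $C^2(K)$, and define
\[
g_2=\tilde\rho\,\tilde b\,\tilde p_2,\qquad g_0=\tilde\sigma\nabla(\tilde b\,\tilde p_0),\qquad q=g_2-\dv g_0 .
\]
By \eqref{algebra}, the polynomials $g_2$ and $q$ and the components of $g_0$ belong to $\PP_N$. Moreover,
\begin{equation}\label{replace}
\|\rho v_2-g_2\|_K+\|\sigma\nabla v_0-g_0\|_{C^1(K)}\le N^CD .
\end{equation}

Thus $v=bq$ is admissible in \eqref{stat}. Integrating by parts,
\[
\int_\Omega bq^2\,dx=\int_\Omega(g_2v+g_0\cdot\nabla v)\,dx .
\]
For collocation the last integrand has degree at most $2N+2$ in each variable, so that the integral equals its quadrature. In both schemes we subtract \eqref{stat} and use \eqref{replace} and Lemma \ref{lem:inv} to obtain
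\[
\int_\Omega bq^2\,dx\le N^CD\,\|v\|_{C^1(K)}\le N^CD\,\|q\|_K .
\]
Lemma \ref{lem:inv} also gives $\|q\|_K^2\le N^C\int_\Omega bq^2\,dx$. Therefore $\|q\|_K\le N^CD$, and we conclude by \eqref{replace}.
\end{proof}

In view of \eqref{dual}, Theorem \ref{th:cost} follows from the next lemma.

\begin{lemma}\label{lem:obs}
Assume {\rm(O)} and {\rm(G)}. For every $\varepsilon>0$ and all $\Psi\in\HH_N$,
\begin{equation}\label{obs}
\|\Psi\|\le C_\varepsilon\exp(N^\varepsilon)\|\OO_N\Psi\|_Y .
\end{equation}
In the analytic case $C_\varepsilon\exp(N^\varepsilon)$ can be replaced by $CN^\kappa$.
\end{lemma}

\begin{proof}
We may assume that $\varepsilon<1$ and, since $\OO_N$ is injective, that $N$ is large. Fix an interval $I=[t_0,t_0+T_0]\subset(0,T)$. Let $\|\Psi\|=1$, $S_N(t)\Psi=(\psi,\psi_t)$, and
\[
w=\psi_t,\qquad \delta=\|w\|_{L^2(I\times\omega)}>0 .
\]
As $\eta\ge c$ on $I$, it is enough to bound $\delta$ from below. We may assume that $\delta\le1$.

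The function $w$ also solves the homogeneous discrete equation. Since the eigenvalues of $A_N$ lie in $[c,N^C]$, for all $t$ we have
\[
\|(w,w_t)(t)\|\ge c,\qquad \|\partial_t^jw(t)\|_{L^2(\Omega)}\le N^C\quad(0\le j\le6).
\]
By interpolation in time,
\begin{equation}\label{interp}
\|w\|_{C^2(I;L^2(\omega))}\le C\|w\|_{H^3(I;L^2(\omega))}\le C\delta^{1/2}\|w\|_{H^6(I;L^2(\omega))}^{1/2}\le N^C\delta^{1/2}.
\end{equation}

As in \cite{BC}, we regard $w$ as a solution of the continuous error equation
\[
\rho w_{tt}-\dv(\sigma\nabla w)=\mathcal R\ \text{ in }I\times\Omega,\qquad w=0\ \text{ on }I\times\partial\Omega .
\]
Lemma \ref{lem:res}, applied to $v_0=N^{-C}w(t)$ and $v_2=N^{-C}w_{tt}(t)$, gives
\begin{equation}\label{resid}
\|\mathcal R\|_{I\times K}\le N^C\big(e^{C\ell}\delta^{\theta/2}+e_\ell\big),\qquad 1\le\ell\le N/2 .
\end{equation}
The solution of the homogeneous wave equation with the same data as $w$ at $t_0$ differs from $w$ on $I$ by at most $C\|\mathcal R\|_{I\times K}$ in the energy norm. Applying (O) to it, we find
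\[
c\le\|(w,w_t)(t_0)\|\le C\|w_t\|_{L^2(I\times\omega)}+C\|\mathcal R\|_{I\times K}.
\]
By \eqref{interp} and \eqref{resid}, there is a constant $C_1$ such that
\[
1\le N^{C_1}\big(e^{C_1\ell}\delta^{\theta/2}+e_\ell\big),\qquad 1\le\ell\le N/2 .
\]
We choose $\ell=\lceil N^{\varepsilon/2}\rceil$ in general, and $\ell=\lceil C_2\log N\rceil$ with $C_2$ large in the analytic case. By \eqref{jackson}, $N^{C_1}e_\ell\le1/2$ for large $N$. Hence $\delta^{-1}\le(2N^{C_1}e^{C_1\ell})^{2/\theta}$, which gives both bounds.
\end{proof}

\subsection{Convergence of the discrete controls: proof of Theorems \ref{th:conv} and \ref{th:plain}}

We assume (O) and (G), and we set $\Lambda=N^r$ with $0<r<r_*$. Let $\chi(t)=c\exp(-1/(1-t^2))$ for $|t|<1$ and $\chi(t)=0$ otherwise, with $c$ such that $\int\chi=1$. Both $\chi$ and $\eta^2$ have compact support and belong to the Gevrey class of order $2$. Hence their Fourier transforms satisfy
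\begin{equation}\label{gevrey}
|\widehat\chi(\tau)|+|\widehat{\eta^2}(\tau)|\le Ce^{-c\sqrt{|\tau|}} .
\end{equation}
This decay will absorb the constant in \eqref{obs}. Since $\chi$ is even, $\widehat\chi(\tau)=\int\chi(t)\cos(\tau t)\,dt$ and
\begin{equation}\label{average}
\widehat\chi(\sqrt A/\Lambda)=\int\chi(t)S(t/\Lambda)\,dt,\qquad \widehat\chi(\sqrt{A_N}/\Lambda)=\int\chi(t)S_N(t/\Lambda)\,dt .
\end{equation}
We also use the following lemma, whose proof is given in the Appendix.

\begin{lemma}\label{lem:low}
Let $0<r<r_*$ and $\Lambda=N^r$. There is a sequence $\gamma_N\to0$, with $\gamma_N=O(N^{-\infty})$ if {\rm(E)} holds, such that
\begin{align}
\sup_{0\le t\le T}\|S_N(t)\Psi-S(t)\Psi\|&\le\gamma_N\|\Psi\|&&\text{for }\Psi\in Q_\Lambda\HH_N,\label{low1}\\
\|U-JU\|+\|U-Q_\Lambda JU\|&\le C_s(\Lambda^{-s}+\gamma_N)\|U\|_s&&\text{for }U\in\HH^s,\ s\ge0.\label{low2}
\end{align}
\end{lemma}

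The proof of the two theorems has four steps.

\medskip\noindent
\textbf{Step 1: Uniform observability of the low frequencies.} The solutions in the next statement are not filtered. The separation of frequencies by convolution in time is a known device, see for instance \cite{IgZ}.

\begin{proposition}\label{prop:unif}
Under {\rm(O)} and {\rm(G)}, we have $\|Q_\Lambda\Psi\|\le C\|\OO_N\Psi\|_Y$ for all $\Psi\in\HH_N$.
\end{proposition}

\begin{proof}
We may assume that $N$ is large. Take $r<r'<r_*$, $\Lambda'=N^{r'}$, and $I$ as in the proof of Lemma \ref{lem:obs}. Let $Z=\widehat\chi(\sqrt{A_N}/\Lambda)\Psi$. By \eqref{average}, the discrete solution with data $Z$ is $z(t)=\int\chi(s)\psi(t+s/\Lambda)\,ds$. As $\eta\ge c$ in a neighborhood of $I$,
\[
\|z_t\|_{L^2(I\times\omega)}\le C\|\OO_N\Psi\|_Y .
\]
By \eqref{gevrey}, and \eqref{obs} with $\varepsilon<(r'-r)/2$,
\[
\|(1-Q_{\Lambda'})Z\|\le C\exp\big(-cN^{(r'-r)/2}\big)\|\Psi\|\le C\|\OO_N\Psi\|_Y .
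\]
These two estimates give $\|Q_{\Lambda'}z_t\|_{L^2(I\times\omega)}\le C\|\OO_N\Psi\|_Y$. Now (O), and \eqref{low1} for the exponent $r'$, yield
\[
\|Q_{\Lambda'}Z\|\le C\|Q_{\Lambda'}z_t\|_{L^2(I\times\omega)}+o(1)\|Q_{\Lambda'}Z\| .
\]
Thus $\|Q_{\Lambda'}Z\|\le C\|\OO_N\Psi\|_Y$. Finally $\widehat\chi\ge\cos1$ on $[0,1]$, so that $\|Q_\Lambda\Psi\|\le C\|Q_{\Lambda'}Z\|$.
\end{proof}

Since $\OO_N$ is uniformly bounded, the proposition also gives
\begin{equation}\label{highobs}
\|\OO_N(1-Q_\Lambda)\Psi\|_Y\le C\|\OO_N\Psi\|_Y .
\end{equation}

\medskip\noindent
\textbf{Step 2: Regularity of the continuous control.} The state $\hat\Phi$ in \eqref{var} satisfies
\begin{equation}\label{reg}
\|\hat\Phi\|_s\le C_s\|U\|_s,\qquad s\ge0 .
\end{equation}
This is due to Dehman and Lebeau \cite{DL} and to Ervedoza and Zuazua \cite{EZ}; we include a short proof. With $B(u,v)=(0,1_\omega v)$, the operator
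\[
G_h=S(h)GS(-h)=\int\eta(t+h)^2S(-t)BS(t)\,dt
\]
is a $C^\infty$ function of $h$ in the operator norm, and so is its inverse. We differentiate $k$ times the identity $S(h)G^{-1}U=G_h^{-1}S(h)U$ at $h=0$. This gives \eqref{reg} for $s=k\in\mathbb N$, and interpolation gives the general case.

\medskip\noindent
\textbf{Step 3: Error estimate for filtered data.} Let $U^N=Q_\Lambda JU$. Since $f^N$ lies in the range of $\OO_N$, the orthogonal projection on this range gives
\begin{equation}\label{split}
\|f-f^N\|_Y\le\inf_{\Psi}\|f-\OO_N\Psi\|_Y+\sup_{\Psi\ne0}\frac{|(f-f^N,\OO_N\Psi)_Y|}{\|\OO_N\Psi\|_Y}.
\end{equation}
In the first term we take $\Psi=Q_\Lambda J\hat\Phi$. By Lemma \ref{lem:low} and \eqref{reg}, it is at most $C_s(\Lambda^{-s}+\gamma_N)\|U\|_s$.

For the second term, \eqref{varN}, the definition of $J$ and \eqref{var} give
\[
(f^N,\OO_N\Psi)_Y=-\langle U,Q_\Lambda\Psi\rangle=(f,\OO Q_\Lambda\Psi)_Y .
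\]
Hence $(f-f^N,\OO_N\Psi)_Y=I_1+I_2+I_3$, where
\begin{align*}
I_1&=\big(f,(\OO_N-\OO)Q_\Lambda\Psi\big)_Y,\\
I_2&=\big(\OO(1-P_{\Lambda/2})\hat\Phi,\ \OO_N(1-Q_\Lambda)\Psi\big)_Y,\\
I_3&=\big(\OO P_{\Lambda/2}\hat\Phi,\ \OO_N(1-Q_\Lambda)\Psi\big)_Y .
\end{align*}
We use \eqref{low1} and Proposition \ref{prop:unif} for $I_1$, and \eqref{reg} and \eqref{highobs} for $I_2$. This gives
\[
|I_1|\le C\gamma_N\|U\|\,\|\OO_N\Psi\|_Y,\qquad |I_2|\le C_s\Lambda^{-s}\|U\|_s\|\OO_N\Psi\|_Y .
\]

In $I_3$ we expand the two solutions in eigenfunctions of $A$ and $A_N$. Each expansion has at most $CN^d$ terms, by Weyl's law and by \eqref{algebra}. The product of two terms contributes at most $C\|\hat\Phi\|\|\Psi\|\,|\widehat{\eta^2}(\mu\pm\mu')|$, where $0<\mu\le\Lambda/2$ and $\mu'>\Lambda$ are their frequencies. By \eqref{gevrey}, and \eqref{obs} with $\varepsilon<r/2$,
\[
|I_3|\le N^Ce^{-c\sqrt\Lambda}\|U\|\|\Psi\|\le O(N^{-\infty})\|U\|\,\|\OO_N\Psi\|_Y .
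\]
Inserting these bounds in \eqref{split} and recalling \eqref{low2}, we obtain
\begin{equation}\label{final}
\|U-U^N\|+\|f-f^N\|_Y\le C_s(\Lambda^{-s}+\gamma_N)\|U\|_s,\qquad s\ge0 .
\end{equation}
The case $s=0$ is the uniform bound. Together with the case $s=1$ and the density of $\HH^1$ in $\HH$, it gives the convergence for all $U\in\HH$. Under (E) we have $\gamma_N=O(N^{-\infty})$, and \eqref{final} is the stated rate. This proves Theorem \ref{th:conv}.

\medskip\noindent
\textbf{Step 4: Arbitrary discrete data.} Let the hypotheses of Theorem \ref{th:plain} hold, and let $f_*^N$ be the control of $U_*^N=Q_\Lambda JU$. The control of minimal norm depends linearly on the data. Therefore Theorem \ref{th:cost} gives
\[
\|f^N-f_*^N\|_Y\le CN^\kappa\big(\|U^N-U\|+\|U-U_*^N\|\big).
\]
The estimate in Theorem \ref{th:plain} now follows from Theorem \ref{th:conv}. For the orthogonal projection we have $\|U^N-U\|\le\|U_*^N-U\|$, which gives the last assertion. \qed

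\begin{remark}\label{rem:states}
By Lemma \ref{lem:low}, $JU\to U$ for all $U\in\HH$, and $S_N(t)U^N\to S(t)U$ uniformly on $[0,T]$ whenever $U^N\to U$. This has two consequences.

First, by Duhamel's formula, the controlled solutions in Theorem \ref{th:conv} converge to $u$ in $C([0,T];H^1_0(\Omega))$. If $\Omega_0\subset\Omega\setminus\omega$ is a Lipschitz domain, the trace of $u$ on $\partial\Omega_0$ is an exact Dirichlet control for the wave equation in $\Omega_0$, and the traces of $u^N$ converge to it. In general it is not the boundary control of minimal norm.

Second, the control time cannot be lowered. Suppose that for some time $T$ every $U\in\HH$ is a limit of discrete data with bounded controls. Passing to the limit in \eqref{varN} with $\Psi=J\Phi$ shows that a weak limit of these controls is a control for $U$. Thus the continuous equation is controllable in that time.
\end{remark}

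\section{The wave equation in a smooth domain}\label{sec:smooth}

Now $\Omega$ is a bounded domain with $C^\infty$ boundary and outer normal $\nu$. Let $b$ be a function that is smooth near $K$ and positive in $\Omega$, with $b=0$ and $\nabla b\ne0$ on $\partial\Omega$. We use the classical Galerkin method in $X_N=b\,\PP_N$, with $\PP_N=\mathbb P_N$ and exact integrals.

By an \emph{ellipse} we mean the image of the unit circle under a map
\begin{equation}\label{ell}
e(\zeta)=c_0+c_1\zeta+\bar c_1\zeta^{-1},\qquad c_0\in\R^d,\quad c_1\in\C^d .
\end{equation}
Segments are included. An ellipse is \emph{maximal} if it lies in $K$ and none of its translates lies in $\Omega$. Condition (G) is replaced by either of the following.
\begin{itemize}
\item[(G1)] There is $x_0\in\R^d$ such that $\omega$ contains $\{x\in\partial\Omega:(x-x_0)\cdot\nu(x)\ge0\}$.
\item[(G2)] The domain $\Omega$ is convex and $\omega$ meets every maximal ellipse.
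\end{itemize}
The set in (G1) is that of the multiplier method \cite{Lions}. However, no multiplier condition is imposed on $\rho$ and $\sigma$, and $\Omega$ need not be star-shaped.

\begin{theorem}\label{th:smooth}
Assume {\rm(O)}, and either {\rm(G1)} or {\rm(G2)}. Then the conclusions of Theorems \ref{th:cost} and \ref{th:conv} hold for this Galerkin method, including the rates, for every $r\in(0,1)$. In the analytic case the conclusions of Theorem \ref{th:plain} hold as well.
\end{theorem}

Hypothesis (E) holds in a smooth domain, and so do \eqref{algebra} and \eqref{jackson}. The parallelepipeds in Lemma \ref{lem:inv} exist by the cone property. Hence the only result of Section \ref{sec:cube} that needs a new proof is Proposition \ref{key}.

We replace the Chebyshev expansion by the Siciak extremal function $V$ of $K\subset\C^d$. Let $\mathcal L$ be the class of plurisubharmonic functions $u$ on $\C^d$ such that $u-\log^+|z|$ is bounded above. The Siciak--Zaharjuta theorem \cite[Chapter 5]{Klimek} states that
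\begin{equation}\label{siciak}
\begin{split}
V(z)&:=\sup\{u(z):u\in\mathcal L,\ u\le0\text{ on }K\}\\
&\phantom{:}=\sup\{k^{-1}\log|q(z)|:k\ge1,\ \deg q\le k,\ \|q\|_K\le1\},
\end{split}
\end{equation}
where $q$ runs over the complex polynomials. The extremal function of $[-1,1]^d$ is $\max_j\log|z_j+(z_j^2-1)^{1/2}|$, and $V$ is bounded by the extremal function of each parallelepiped $\Pi_x$. Therefore
\begin{equation}\label{holder}
0\le V(z)\le C\dist(z,K)^{1/2}.
\end{equation}
It follows that $V$ is continuous and plurisubharmonic, and that $V-\log^+|z|$ is bounded (see again \cite[Chapter 5]{Klimek}).

\begin{lemma}\label{lem:inf}
Assume {\rm(G1)} or {\rm(G2)}. There are a compact set $F\subset\omega$ and constants $\theta\in(0,1)$ and $R>0$ such that every $p\in\mathbb P_N$ satisfying \eqref{small} also satisfies
\begin{equation}\label{infinity}
|p(z)|\le\delta^\theta e^{NV(z)}\qquad\text{for }z\in\C^d,\ |z|\ge R .
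\end{equation}
\end{lemma}

\begin{proof}
Assume first (G1). After a translation, $x_0=0$. Let $F\subset\omega$ be a compact neighborhood in $K$ of $\{x\in\partial\Omega:x\cdot\nu\ge0\}$, and let $K'$ be the closure of $K\setminus F$. On the compact set $K'\cap\partial\Omega$ the vector $x$ points strictly into $\Omega$. Hence $\lambda K'\subset K$ for some $\lambda\in(1,2)$.

We claim that, for large $|z|$,
\begin{equation}\label{robin}
V(z)+\log\lambda\le V(\lambda z)+C|z|^{-1/2}.
\end{equation}
Set $w=(1-\lambda^{-1})\bar z/|z|^2$, so that $1+w\cdot\lambda z=\lambda$, where $w\cdot z=\sum_jw_jz_j$. If $\deg q\le k$ and $\|q\|_K\le1$, then
\[
q_w(\xi)=(1+w\cdot\xi)^k\,q\Big(\frac{\xi}{1+w\cdot\xi}\Big)
\]
is a polynomial of degree at most $k$. By \eqref{siciak} and \eqref{holder}, $\|q_w\|_K\le\exp(Ck|w|^{1/2})$. Consequently,
\[
\lambda^k|q(z)|=|q_w(\lambda z)|\le\exp\big(kV(\lambda z)+Ck|z|^{-1/2}\big).
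\]
Taking the supremum over $k$ and $q$ gives \eqref{robin}.

Now let $L=1+\max_{x\in K}V(\lambda x)$ and $t=L^{-1}\log(1/\delta)$. The function
\[
u(z)=\frac{\log|p(z)|+tV(\lambda z)}{N+t}
\]
belongs to $\mathcal L$. It is nonpositive on $K'$, where $V(\lambda z)=0$, and on $F$, by the choice of $t$. Thus $u\le V$. By \eqref{robin}, for $|z|\ge R$ with $R$ independent of $p$, $N$ and $\delta$,
\[
\log|p(z)|\le NV(z)-t\big(V(\lambda z)-V(z)\big)\le NV(z)-\tfrac t2\log\lambda .
\]
This is \eqref{infinity} with $\theta=(\log\lambda)/(2L)$.

Assume now (G2). We use a theorem of Burns, Levenberg and Ma'u (see \cite{BLM} and \cite[Sections 2 and 3]{BLMR}). It states that, for a convex body $K$, every $z\in\C^d\setminus K$ can be written $z=e(\zeta)$, where $e$ parametrizes a maximal ellipse as in \eqref{ell}, $|\zeta|>1$ and $V(z)=\log|\zeta|$.

The parameters $(c_0,c_1)$ of the maximal ellipses form a compact set. Hence there are a compact set $F\subset\omega$ and $l>0$ such that each of these maps $e$ sends an arc of length $l$ of the unit circle into $F$. The function $h(\zeta)=\zeta^{-N}p(e(\zeta))$ is a polynomial in $1/\zeta$. It is bounded by $1$ on the circle and by $\delta$ on that arc. For $|\zeta|\ge2$ the Poisson inequality gives $|h(\zeta)|\le\delta^\theta$, with $\theta=l/(6\pi)$. This proves \eqref{infinity} wherever $V(z)\ge\log2$.
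\end{proof}

It remains to pass from \eqref{infinity} to a polynomial of lower degree. We adapt the $\bar\partial$ proof of the Bernstein--Walsh theorem (see \cite{Lev}). The link between the leading terms of a polynomial and the behavior of $V$ at infinity is studied in \cite{Bloom}.

\begin{proof}[Proof of Theorem \ref{th:smooth}]
Let $p\in\mathbb P_N$ satisfy \eqref{small}, with $F$ as in Lemma \ref{lem:inf}, and let $n=N-m\ge0$. We enlarge $R$ so that $K\subset\{|z|\le R-1\}$. Let $\chi_0$ be a smooth function on $\C^d$, equal to $1$ for $|z|\le R$ and to $0$ for $|z|\ge R+1$.

H\"ormander's theorem \cite[Theorem 4.4.2]{Hor} states that, if $\varphi$ is plurisubharmonic on $\C^d$ and $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial v=g$ has a solution with
\[
\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}.
\]
We take $\varphi=2nV$ and $g=p\,\bar\partial\chi_0$. On the support of $g$, the function $V$ is bounded and \eqref{infinity} holds. Hence
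\begin{equation}\label{dbar}
\int_{\C^d}|v|^2e^{-2nV}(1+|z|^2)^{-2}\le Ce^{Cm}\delta^{2\theta}.
\end{equation}
The function $\tilde p=\chi_0p-v$ is entire, and $\int|\tilde p|^2(1+|z|^2)^{-n-2}<\infty$. Its homogeneous components are orthogonal on spheres. A nonzero component of degree $j$ therefore requires $2j-2n-4+2d<0$, and so $j\le n$. Thus $\tilde p$ is a polynomial of degree at most $n$.

For $|z|<R$ the function $v=p-\tilde p$ is holomorphic. Let $x\in K$. On the ball of $\C^d$ with center $x$ and radius $N^{-2}$ we have $nV\le C$, by \eqref{holder}. The mean value inequality on this ball and \eqref{dbar} give
\[
|p(x)-\tilde p(x)|\le CN^{2d}e^{Cm}\delta^\theta .
\]
Taking the real parts of the coefficients of $\tilde p$, we obtain \eqref{lower}. Thus the conclusion of Proposition \ref{key} holds, and the proofs of Section \ref{sec:cube} apply.
\end{proof}

\begin{remark}
Condition (G1) can often be obtained by a change of variables, which preserves the form of \eqref{wave}, hypothesis (O) and the norm of $Y$. Assume that $d\ge2$, that $\omega$ meets every component of $\partial\Omega$, and that these components are diffeomorphic to spheres. The last property always holds when $d=2$.

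On each component $\Sigma$, the compact set $\Sigma\setminus\omega$ omits a point. The flow of a tangent vector field can therefore carry it into the nonempty open subset of $\Sigma$ where $\nu_1<0$. Extending these fields to $\R^d$, we obtain a diffeomorphism after which $\nu_1<0$ on $\partial\Omega\setminus\omega$. The same holds for any polynomial map that is close enough to it in $C^1$ near $K$, and such a map preserves the analytic case. Then (G1) holds with $x_0=(-t,0,\dots,0)$ and $t$ large. In this situation Theorem \ref{th:smooth} applies, in the new variables, under (O) alone.
\end{remark}

\section{Examples}\label{sec:ex}

In both examples $U^N$ is the orthogonal projection of $U$ on $\HH_N$.

\medskip\noindent
\textbf{Example 1: the geometric condition cannot be removed from Theorem \ref{th:smooth}.} Let $\Omega$ be the unit disc, let $\sigma$ be the identity, and take
\[
b=1-|x|^2,\qquad \rho=16(1+4|x|^2)^{-2},\qquad \omega=\{|x|<2/3\}.
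\]
Then $-A$ is the Laplace--Beltrami operator of a cap of the unit sphere, on which the height function is $h=(4|x|^2-1)/(4|x|^2+1)$. The cap is larger than a hemisphere, so that its boundary is strictly concave. Along a ray, $h''=-h$ between reflections, and $h'$ jumps downwards at a reflection. Thus every ray reaches $\{h\le0\}\subset\omega$ in a time at most $\pi$, and (O) holds when $T>\pi$ \cite{BLR}. However, the unit circle is a maximal ellipse that does not meet $\omega$.

Let $\vartheta$ be the polar angle. The space $X_N$ splits according to the angular dependence, orthogonally for both forms. The component of $\cos N\vartheta$ is spanned by $w_N=b\,|x|^N\cos N\vartheta$, which is therefore an eigenfunction of $A_N$. For $\Psi=(0,w_N)$ we get $\|\OO_N\Psi\|_Y\le C(2/3)^N$.

Take a nonnegative function $g\in C_c^\infty((3/4,1))$, $g\neq0$, and the data
\[
u^0=0,\qquad u^1=g(|x|)\sum_{k\ge1}e^{-\sqrt k}\cos k\vartheta\ \in C_c^\infty(\Omega).
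\]
Then $\langle U^N,\Psi\rangle=(u^1,w_N)\ge ce^{-\sqrt N}(3/4)^N$, and \eqref{dual} gives
\[
\|f^N\|_Y\ge ce^{-\sqrt N}(9/8)^N .
\]
The discrete controls diverge exponentially, although we are in the analytic case, (O) holds and the data are smooth.

\medskip\noindent
\textbf{Example 2: the cost in Theorem \ref{th:cost} need not be bounded.} Consider collocation with $d=1$, $\rho=\sigma=1$, $\overline\omega\subset(-1,1)$ and $T>4$. Then (O), (G) and (E) hold. Let $n=N+2$, and let $\varphi$, with $|\varphi|_0=1$, be an eigenfunction of $A_N$ for its largest eigenvalue $\lambda$. It is classical that $\lambda\ge cn^4$ \cite{CHQZ}.

The polynomial $\varphi''+\lambda\varphi$ vanishes at the interior nodes. These are the zeros of $L_n'$, where $L_n$ is the Legendre polynomial of degree $n$. Hence
\[
\varphi''+\lambda\varphi=\frac{L_n'(x)}{n(n+1)}\Big((1+x)\varphi''(1)+(-1)^{n-1}(1-x)\varphi''(-1)\Big).
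\]
We have $\|\varphi\|_K\le Cn$. The inequalities of Markov and Bernstein then give $|\varphi''(\pm1)|\le Cn^5$ and $|\varphi''|\le Cn^3$ on $\omega$. Also $|L_n'|\le Cn^{1/2}$ on $\omega$. Therefore $|\varphi|\le Cn^{-1/2}$ on $\omega$.

By \eqref{dual} with $\Psi=(0,\varphi)$, the norm of the map $U\mapsto f^N$ is at least $cN^{1/2}$. By the Banach--Steinhaus theorem, some $U\in\HH$ has unbounded discrete controls. Thus the filter cannot be removed from Theorem \ref{th:conv} for general data of finite energy.

\section{Appendix}

In this section we prove Lemma \ref{lem:low}, for the cube and for smooth domains. We may assume that $N$ is large. Fix $r<r'<r_*$, and set $M=N^{r'}$ and $P=P_M$. We write $J(u^0,u^1)=(J_1u^0,J_0u^1)$, so that
\[
a_N(J_1u,v)=a(u,v),\qquad (J_0u,v)_N=(u,v)\qquad\text{for all }v\in X_N .
\]
In particular, $A_NJ_1u=J_0Au$ for $u\in D(A)$.

\medskip\noindent
\textbf{Step 1: Consistency.} We claim that
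\begin{equation}\label{cons}
|J_0u-u|_0+|J_1u-u|_1\le\gamma|u|_0\qquad\text{whenever }u=Pu ,
\end{equation}
where $\gamma=O(N^{-\infty})$ if (E) holds and $\gamma=CM^2N^{-1/2}$ otherwise.

Let $n=\lfloor N/2\rfloor$. If $u\in C^\infty(K)$ vanishes on $\partial\Omega$, Taylor's formula gives $\|u/b\|_{C^k}\le C_k\|u\|_{C^{k+d}}$. By Jackson's theorem and the Sobolev embedding, there is a fixed $k_0$ such that
\begin{equation}\label{approx}
\inf_{w\in X_n}|u-w|_1\le C_kN^{k_0-k}\|u\|_{H^k},\qquad k\ge k_0 .
\end{equation}
Let $u=Pu$. If (E) holds, then $\|u\|_{H^k}\le C_kM^k|u|_0$ for all $k$, and the infimum in \eqref{approx} is $O(N^{-\infty})|u|_0$.

If (E) does not hold, then $\Omega$ is the cube. Since it is convex, $\|u\|_{H^2}\le C|Au|_0\le CM^2|u|_0$ \cite[Theorem 3.2.1.2]{Gri}. We truncate the sine series of $u$ at the frequency $N^{1/2}$, with an error at most $CN^{-1/2}\|u\|_{H^2}$ in $H^1$. The truncated series has $H^k$ norm at most $C_kN^{k/2}|u|_0$, and we apply \eqref{approx} to it.

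In both cases we obtain $w\in X_n$ with $|u-w|_1\le\gamma|u|_0$. Moreover, for $v\in X_N$,
\[
|(w,v)_N-(w,v)|\le O(N^{-\infty})|w|_0|v|_0,\qquad |a_N(w,v)-a(w,v)|\le O(N^{-\infty})|w|_1|v|_1 .
\]
This needs a proof only for collocation. There the quadrature becomes exact when $\rho$ and $\sigma$ are replaced by polynomials of degree $\lfloor N/4\rfloor$, which approximate them uniformly up to $O(N^{-\infty})$. Taking $v=J_0u-w$ and $v=J_1u-w$ in the definitions of $J_0$ and $J_1$ now gives \eqref{cons}, after enlarging $\gamma$.

We set $\gamma_N=CM\gamma^{1/2}$, with $C$ large. This is $O(N^{-\infty})$ under (E). Otherwise it is $CN^{2r'-1/4}$, which tends to zero because $r'<1/8$. In particular, we may assume that $\gamma\le1$.

\medskip\noindent
\textbf{Step 2: Continuous solutions with low frequencies.} Let $U=PU$, $S(t)U=(\phi,\phi_t)$ and $S_N(t)JU=(\psi,\psi_t)$. The difference $z=\psi-J_1\phi$ satisfies
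\[
z_{tt}+A_Nz=(J_0-J_1)\phi_{tt},\qquad z(0)=0,\qquad z_t(0)=(J_0-J_1)u^1 .
\]
Since $|\phi_{tt}|_0\le M\|U\|$, the energy estimate and \eqref{cons} give
\begin{equation}\label{flow}
\|S_N(t)JU-S(t)U\|\le C(1+|t|)M\gamma\|U\|\qquad\text{whenever }U=PU .
\end{equation}

\medskip\noindent
\textbf{Step 3: Estimate \eqref{low1}.} We may assume that $Q_\Lambda X_N\neq\{0\}$. Let $\tau$ be the maximum of $|(1-P)v|_1$ over all $v\in Q_\Lambda X_N$ with $|v|_0=1$, and let $v$ attain it. Set
\[
y=A_Nv\in Q_\Lambda X_N,\qquad z=v-J_1Pv\in X_N .
\]
Then $|y|_0\le C\Lambda^2$, and $|z-(1-P)v|_1\le\gamma$ by \eqref{cons}. The definitions of $J_0$ and $J_1$ give
\[
a_N(z,z)=(y-J_0Py,z)_N+(Py,z)-a(Pv,z).
\]
In the last two terms we can replace $z$ by $z-(1-P)v$, by orthogonality. Their sum is therefore at most $CM^2\gamma$. For the first term, the definition of $\tau$ and \eqref{cons} give
\[
|y-J_0Py|_0\le(\tau/M+\gamma)|y|_0,\qquad |z|_0\le\tau/M+C\gamma .
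\]
Consequently,
\[
\tau^2\le Ca_N(z,z)+2\gamma^2\le C(\Lambda/M)^2\tau^2+CM^2\gamma .
\]
Since $\Lambda/M\to0$, we find $\tau\le CM\gamma^{1/2}$. Thus every $\Psi\in Q_\Lambda\HH_N$ satisfies
\[
\|\Psi-P\Psi\|+\|\Psi-JP\Psi\|\le CM\gamma^{1/2}\|\Psi\| .
\]
This and \eqref{flow}, applied to $U=P\Psi$, prove \eqref{low1}.

\medskip\noindent
\textbf{Step 4: Estimate \eqref{low2}.} We have $\|U-PU\|\le\Lambda^{-s}\|U\|_s$ and, by \eqref{cons}, $\|PU-JPU\|\le C\gamma\|U\|$. Since $J$ and $Q_\Lambda$ are uniformly bounded, it only remains to estimate $(1-Q_\Lambda)JPU$.

Take an integer $k\ge\max(1,s/2)$ and set $g(\mu)=(1-\widehat\chi(\mu/\Lambda))^k$. Then $g(\mu)\ge c$ for $\mu\ge\Lambda$, and $0\le g(\mu)\le C(\mu/\Lambda)^s$ for all $\mu>0$. By \eqref{average}, the operators $g(\sqrt A)$ and $g(\sqrt{A_N})$ are the integrals of $S(t/\Lambda)$ and $S_N(t/\Lambda)$ against the same finite signed measure. This measure is supported in $[-k,k]$ and does not depend on $N$. Hence \eqref{flow} gives
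\begin{align*}
\|(1-Q_\Lambda)JPU\|&\le C\|g(\sqrt{A_N})JPU\|\\
&\le C\|g(\sqrt A)PU\|+CM\gamma\|U\|\le C_s(\Lambda^{-s}+\gamma_N)\|U\|_s .
\end{align*}
This proves \eqref{low2} and Lemma \ref{lem:low}. \qed

\end{document}
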